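\documentclass[a4paper,11pt,headings=small,abstract]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\rr}{\mathbb R}
\newcommand{\M}{\mathscr M}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\wn}[1]{\lVert #1\rVert_{\mathrm w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{\Large Filtering in high dimensions under arbitrary noise via killed diffusions}
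\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A latent signal $X$ lies in a compact set $\M\subset\rr^d$ and is observed once, as $Y=X+\xi$. The unknown noise $\xi$ may be heavy-tailed, biased, dependent across coordinates and dependent on $X$. We determine when $X$ can be recovered with an error comparable to $\sigma$, the largest root mean square of a one-dimensional marginal of $\xi$ given $X$, rather than to $\sigma\sqrt d$. The answer involves a geometric quantity $\rho(\M)$, which is bounded over a family of sets exactly when they are uniformly doubling. One filter, built from $\M$ by a killed diffusion scheme, has error $O(\rho\sigma)$ in probability for every noise law. No filter improves on $\sqrt\rho\,\sigma$ in the worst case, and both exponents of $\rho$ are best possible.

The metric projection onto $\M$, and the score-based sampler proposed by Christensen, Kallsen, Strauch and Trottner to approximate it, have no such guarantee. On certain $k$-dimensional $C^\beta$ manifolds with $k>2\beta$, both lose the signal as $d\to\infty$ under i.i.d.\ noise of arbitrarily small variance. Finally, let $\M$ lie in a bounded number of bi-Lipschitz $C^\beta$ patches of dimension at most $k$, with $\beta\ge1$, and be known only through $n$ clean samples. We then attain the error $O(\sigma+n^{-\beta/k})$ with constants free of $d$. This rate is minimax for $\sigma\le1$ and large $d$.
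\end{abstract}

\section{Introduction}
Let $X$ be a signal in $\rr^d$ with law $\alpha$ and compact support $\M$, of which one corrupted copy $Y=X+\xi$ is observed. Clean examples of $X$ are often plentiful, while the mechanism producing $\xi$ is unknown. Christensen, Kallsen, Strauch and Trottner \cite{CKST} propose to treat this situation without a noise model. They take the metric projection $\pi_\M(Y)$ as their target, and show that in high dimensions a time-reversed killed Brownian motion ends at a point of $\M$ that is almost nearest to $Y$. That the projection is a good guess for $X$ is an assumption of their approach. We study the question behind it: how accurately can $X$ be recovered when the noise is unknown, and by which filter?

The projection always satisfies $|\pi_\M(Y)-X|\le2|\xi|$, but so does the raw observation. The purpose of a low-dimensional model is to remove most of the noise. We therefore compare the error with the \emph{weak norm}
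\[
\wn\xi\coloneqq\sup_{|u|=1}\bigl(\E\ip\xi u^2\bigr)^{1/2},
\]
which measures the noise in a single direction. Centred noise with covariance $\sigma^2I$ has weak norm $\sigma$, whereas $\E|\xi|^2=\sigma^2d$. Let $\kappa(\M)$ be the infimum of all $K$ for which some filter, that is, some Borel map $F\colon\rr^d\to\rr^d$, satisfies
\begin{equation}\label{e:kappa}
\PP\bigl(|F(x+\xi)-x|\ge t\bigr)\le K\,\frac{\wn\xi^2}{t^2}
\quad\text{for all $x\in\M$, $t>0$ and random vectors $\xi$.}
\end{equation}
The filter knows neither the law nor the level of the noise. Since \eqref{e:kappa} holds for each $x$, it covers signal-dependent noise by conditioning on $X$. For $F(y)=y$ it is Chebyshev's inequality with $K=d$. Thus $\kappa(\M)$ is the number that replaces the ambient dimension under optimal filtering.
\smallskip

\noindent\textbf{Contribution of this paper}\quad
We characterise $\kappa(\M)$, up to squaring, for every compact set. Define the \emph{apparent dimension}
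\begin{equation}\label{e:rho}
\rho(\M)\coloneqq\sup\frac{r^2}{\wn{X-c}^2}\in[1,d],
\end{equation}
where the supremum runs over $c\in\rr^d$, $r>0$ and all $\M$-valued random variables $X$ with $|X-c|\ge r$. It counts the orthogonal directions over which $\M$ can appear to spread when viewed from one point at one scale. For a $k$-dimensional ball it lies between $k$ and $k+1$. For an orthonormal basis of $\rr^d$ it equals $d$. The following statement summarises Corollary~\ref{c:prob} and Theorem~\ref{t:opt}.

\begin{theorem*}
Let $\M\subset\rr^d$ be compact with at least two points, $\rho=\rho(\M)$ and $C_0=2300$. There is a filter $F\colon\rr^d\to\M$ such that, for all $x\in\M$, $t>0$ and every random vector $\xi$,
\[
\PP\bigl(|F(x+\xi)-x|>C_0\rho t\bigr)\le4\sup_{|u|=1}\E\Bigl(1\wedge\frac{\ip\xi u^2}{t^2}\Bigr).
\]
Moreover, $\rho/40\le\kappa(\M)\le C_0^2\rho^2$, and neither exponent of $\rho$ can be improved.
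\end{theorem*}

The first bound makes no assumption on the noise, not even the existence of a moment. Three further results concern the setting of \cite{CKST}.
\begin{itemize}
\item A family of supports has bounded $\kappa$ if and only if it is uniformly doubling (Corollary~\ref{c:doubling}). Polarity, the hypothesis of \cite{CKST}, does not suffice, as the orthonormal basis shows.
\item On $k$-dimensional $C^\beta$ patches, $\beta\ge1$, the projection satisfies \eqref{e:kappa} with a dimension-free constant if $k<2\beta$. If $k>2\beta$, both the projection and the sampler of \cite{CKST} with its exact drift can fail under i.i.d.\ noise of finite variance (Theorem~\ref{t:proj}). For bounded curvature, $\beta=2$, this happens from $k=5$ on.
\item Our filter can be learned from clean data alone. Its performance on clean inputs certifies its performance under every noise law (Theorem~\ref{t:learn}). On finite unions of patches we obtain the minimax rate $\sigma+n^{-\beta/k}$ for large $d$, with no condition on the density of $\alpha$ or on how the patches meet (Theorem~\ref{t:rate}).
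\end{itemize}
As in \cite{CKST}, we use time-homogeneous dynamics killed at a constant rate, and their randomness is a computational device. The difference is that our process starts at a fixed point and reads $Y$ only through a state-dependent matrix of unit trace.

\begin{remark}
The guarantees are worst-case over noise laws. If the noise is known to be Gaussian, the projection can have a much better constant than any filter satisfying \eqref{e:kappa}. We have not optimised $C_0$, we leave the case $k=2\beta$ open, and we do not analyse the training of the drift used in \cite{CKST}.
\end{remark}

\noindent\textbf{Related work}\quad
The random-horizon models behind \cite{CKST} are developed in \cite{CKST2}. Kadkhodaie et al.\ \cite{KPCS} analyse blind denoisers for isotropic Gaussian noise of unknown level. Smooth manifolds of positive reach, and the projection onto them, are estimated from clean data in \cite{AL,SHH,CS}. The exponent $\beta/k$ in Theorem~\ref{t:rate} is that of \cite{AL}. Our concern is whether the projection recovers $X$, and what should replace it when it does not.

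For Gaussian noise and bounded convex sets, local entropy determines the minimax error \cite{Ney}. For certain convex sets and noise with bounded covariance, linear filters are nearly optimal \cite{JN}. It is known that least squares can be suboptimal over large classes \cite{BM} and under heavy tails \cite{HW}, and Theorem~\ref{t:proj} is a geometric instance of this effect. The usual remedies, such as median-of-means methods \cite{LM}, rely on independent observations or independent coordinates. Neither is available here. We know of no earlier characterisation for general non-convex sets and a single observation with arbitrary noise.

Several ingredients come from elsewhere. The quantity $\rho$ is a relative of the statistical query dimensions in \cite{Sz,Fel}, and Lemma~\ref{l:clean} is a noisy form of the descent argument used there. In that model every query is answered accurately. Here this is true only of queries that do not depend on $\xi$. Adding noise to protect adaptively chosen queries is the central idea of adaptive data analysis \cite{DFH,RZ}, which builds on private query release \cite{HR}. We also use the majority-ball rule as in \cite{HS}, Lepski's principle \cite{Lep}, sample compression \cite{LW} and maximal volumes \cite{GT}.
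\smallskip

\noindent\textbf{Structure of the paper}\quad
Section~\ref{s:killed} constructs the filter. Section~\ref{s:limits} contains the lower bounds, the comparison with the projection and an example with images. Section~\ref{s:learn} treats unknown $\M$. Two auxiliary results are proved in the appendix. Balls $B(c,r)$ are closed. We use without further comment that a Borel set with non-empty compact sections has a Borel selection \cite[Theorem~18.18]{Kec}.

\section{A killed diffusion with state-dependent gain}\label{s:killed}
Let $\mathscr D$ be the set of positive semidefinite $d\times d$ matrices of unit trace. A \emph{gain} is a Borel map $Q\colon\rr^d\times(0,\infty)\to\mathscr D$. Given an input $y$, consider the dynamics
\begin{equation}\label{e:sde}
dZ_t=Q(Z_t,r)(y-Z_t)\,dt+s\,Q(Z_t,r)^{1/2}\,dW_t .
\end{equation}
For a fixed $Q\in\mathscr D$ we have $\E\ip{Q\xi}\xi\le\wn\xi^2$, so the gain lets through only one dimension's worth of noise. However, $Z$ depends on $\xi$ and could be steered to a place where the gain is aligned with $\xi$. The Brownian term is there to prevent this. We first show that unit trace is enough to detect every distant point of $\M$.

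\begin{lemma}[Existence of a gain]\label{l:gain}
For compact $\M\neq\emptyset$ and $\rho=\rho(\M)$, there is a gain with
\begin{equation}\label{e:gain}
\ip{Q(c,r)(x-c)}{x-c}\ge\frac{r^2}\rho\qquad\text{whenever $x\in\M$ and $|x-c|>r$.}
\end{equation}
\end{lemma}
\begin{proof}
Fix $(c,r)$ and let $A=\{x\in\M:|x-c|\ge r\}$. If $A$ is empty, any element of $\mathscr D$ will do. Otherwise let $\mu$ range over the probability measures on the compact set $A$. The minimax theorem gives
\[
\max_{Q\in\mathscr D}\min_\mu\int\ip{Q(x-c)}{x-c}\,\mu(dx)
=\min_\mu\max_{|u|=1}\int\ip{x-c}u^2\,\mu(dx)\ge\frac{r^2}\rho .
\]
The triples $(c,r,Q)$ satisfying \eqref{e:gain} thus form a closed set with non-empty compact sections, and we take a Borel selection.
\end{proof}

We work directly with the unit-step Euler scheme of \eqref{e:sde}, so no discretisation error arises. Fix a gain $Q$, a point $x_0\in\rr^d$, numbers $D>0$ and $\rho\ge1$, and a resolution $\ell>0$. Let $I$ be the least integer $i\ge0$ with $2^{i+1}\ell\ge D$, and put
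\[
r_i=2^i\ell,\qquad\delta_i=\frac1{14(i+1)^2},\qquad q_i=\frac{\delta_i}{4\rho},\qquad s_i^2=\frac{\delta_ir_i^2}\rho .
\]
The process starts at $x_0$ and passes through the stages $i=I,\dots,0$. Before each step of stage $i$, the stage is killed with probability $q_i$. If it survives, the state is updated by
\begin{equation}\label{e:step}
Z\longleftarrow Z+Q(Z,r_i)(y-Z)+s_i\,Q(Z,r_i)^{1/2}V,\qquad V\sim N(0,I_d).
\end{equation}
All killing decisions and Gaussian vectors are independent, and each stage starts where the previous one ended. We write $P_y^\ell$ for the law of the final state.

\begin{lemma}[Clean input]\label{l:clean}
Let $x_0\in\M$, $D\ge\diam\M$, and let $Q$ satisfy \eqref{e:gain}. Then $P_x^\ell(B(x,\ell))\ge3/4$ for all $x\in\M$.
\end{lemma}
\begin{proof}
Consider stage $i$ with input $y=x$, started at a point $Z_0\in B(x,2r_i)$, and drop the index $i$. Let $(Z_n)$ follow \eqref{e:step} without killing, and put $a_n=\E|Z_n-x|^2$. Every $Q\in\mathscr D$ satisfies $(I_d-Q)^2\le I_d-Q$ and $\E|Q^{1/2}V|^2=1$. Hence
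\[
a_{n+1}\le a_n-\E\ip{Q(Z_n,r)(Z_n-x)}{Z_n-x}+s^2\le a_n-\frac{r^2}\rho\,\PP(|Z_n-x|>r)+s^2 .
\]
The number $\tau$ of steps is independent of $(Z_n)$, with $\PP(\tau=n)=q(1-q)^n$. These weights decrease and $0\le a_n\le a_0+ns^2$, so summation by parts gives $\sum_n\PP(\tau=n)(a_n-a_{n+1})\le qa_0$. Therefore
\[
\PP(|Z_\tau-x|>r)\le\frac\rho{r^2}\,(4qr^2+s^2)=2\delta .
\]
The first stage starts in $B(x,2r_I)$, and $r_i=2r_{i-1}$. The probability that some stage $i$ ends outside $B(x,r_i)$ is thus at most $\sum_i2\delta_i\le\pi^2/42<1/4$.
\end{proof}

The next lemma holds for every gain. Its point is that the matrix $\Gamma_{x,\ell}$ is computed along the process with \emph{clean} input, so it does not depend on the perturbation.

\begin{lemma}[Perturbed input]\label{l:noisy}
For every $x\in\rr^d$ there is a positive semidefinite matrix $\Gamma_{x,\ell}$ with $\tr\Gamma_{x,\ell}\le15000\rho^2/\ell^2$ such that
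\[
|P_{x+v}^\ell(A)-P_x^\ell(A)|\le\tfrac12\ip{\Gamma_{x,\ell}v}v^{1/2}\qquad\text{for all $v\in\rr^d$ and Borel sets $A$.}
\]
\end{lemma}
\begin{proof}
Run the process with input $x$, add up $s_i^{-2}Q(Z,r_i)$ over all steps performed, and let $\Gamma_{x,\ell}$ be the expectation of this sum. Stage $i$ has on average fewer than $1/q_i$ steps, so
\[
\tr\Gamma_{x,\ell}\le\sum_{i\ge0}\frac1{q_is_i^2}=\frac{784\rho^2}{\ell^2}\sum_{i\ge0}\frac{(i+1)^4}{4^i}\le\frac{784\cdot19\,\rho^2}{\ell^2}.
\]
Replacing the input $x$ by $x+v$ in \eqref{e:step} has the same effect as shifting $V$ by $s_i^{-1}Q(Z,r_i)^{1/2}v$. The Kullback--Leibler divergence between the two transition laws from $Z$ is therefore at most $\ip{Q(Z,r_i)v}v/(2s_i^2)$. The law of the stage lengths does not depend on the input. The chain rule and the data processing inequality give
\[
\operatorname{KL}\bigl(P_x^\ell\,\big\|\,P_{x+v}^\ell\bigr)\le\tfrac12\ip{\Gamma_{x,\ell}v}v,
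\]
and Pinsker's inequality yields the claim.
\end{proof}

Now define the confidence set
\[
C_\ell(y)\coloneqq\bigl\{z\in\rr^d:P_y^\ell(B(z,\ell))\ge5/8\bigr\}.
\]
Two balls of mass at least $5/8$ intersect, so $\diam C_\ell(y)\le2\ell$. By Lemma~\ref{l:noisy}, $y\mapsto P_y^\ell$ is continuous in total variation, which makes $\{(y,z):z\in C_\ell(y)\}$ closed. The same lemma shows that
\begin{equation}\label{e:transfer}
P_x^\ell(B(x,\ell))\ge\tfrac34\quad\text{and}\quad\ip{\Gamma_{x,\ell}v}v\le\tfrac1{16}\quad\Longrightarrow\quad x\in C_\ell(x+v).
\end{equation}

To obtain the filter, take the gain of Lemma~\ref{l:gain}, $\rho=\rho(\M)$, $x_0\in\M$ and $D=\diam\M$. (If $\M$ is a single point, the constant filter is exact.) With $\ell_j=2^{-j}D$, consider the decreasing compact sets
\[
K_0(y)=\M,\qquad K_j(y)=K_{j-1}(y)\cap C_{\ell_j}(y),\quad j\ge1.
\]
Let $F(y)$ be a point that lies in every non-empty $K_j(y)$, chosen measurably. Thus the resolution is refined until the answers contradict each other, and no noise level has to be supplied.

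\begin{theorem}[Deterministic error bound]\label{t:main}
Let $\M\neq\emptyset$ be compact and $C_0=2300$. For all $x\in\M$ and $t>0$ there is a positive semidefinite matrix $\Gamma$ with $\tr\Gamma\le1$ such that, for every $v\in\rr^d$,
\[
\ip{\Gamma v}v\le t^2\quad\Longrightarrow\quad|F(x+v)-x|\le C_0\,\rho(\M)\,t .
\]
\end{theorem}
\begin{proof}
If $C_0\rho t\ge D$, take $\Gamma=0$. Otherwise choose $j\ge1$ with $2\ell_j\le C_0\rho t<4\ell_j$, and set $\Gamma=16t^2\sum_{i=1}^j\Gamma_{x,\ell_i}$. Then
\[
\tr\Gamma\le16t^2\cdot\frac43\cdot\frac{15000\rho^2}{\ell_j^2}\le\frac{5120000}{C_0^2}<1 .
\]
If $\ip{\Gamma v}v\le t^2$, then Lemma~\ref{l:clean} and \eqref{e:transfer} give $x\in K_j(x+v)$. This set is therefore non-empty and contains $F(x+v)$ as well. Its diameter is at most $2\ell_j\le C_0\rho t$.
\end{proof}

\begin{corollary}[Filtering under arbitrary noise]\label{c:prob}
For all $x\in\M$, $t>0$ and every random vector $\xi$,
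\[
\PP\bigl(|F(x+\xi)-x|>C_0\,\rho(\M)\,t\bigr)\le\min\Bigl\{\frac{\wn\xi^2}{t^2},\ 4\omega(t)\Bigr\},
\qquad\omega(t)\coloneqq\sup_{|u|=1}\E\Bigl(1\wedge\frac{\ip\xi u^2}{t^2}\Bigr).
\]
\end{corollary}
\begin{proof}
It suffices to bound the probability of $A=\{\ip{\Gamma\xi}\xi>t^2\}$. Diagonalising $\Gamma$ gives $\E\ip{\Gamma\xi}\xi\le\wn\xi^2$, and Markov's inequality gives the first bound. For the second we use Gaussian averaging, as in the proof of the Minlos--Sazonov theorem. Let $U\sim N(0,\Gamma)$ be independent of $\xi$, and let $T=1\wedge(\ip\xi U^2/t^2)$. On $A$ we have $\E(T\mid\xi)\ge\E(1\wedge g^2)>1/2$, where $g\sim N(0,1)$. On the other hand, $\E(T\mid U)\le(1\vee|U|^2)\,\omega(t)$ and $\E|U|^2\le1$. Hence $\PP(A)/2\le\E T\le2\omega(t)$.
\end{proof}

\begin{remark}[Implementation]
One run at resolution $\ell$ takes on average at most $56\rho(I+1)^3$ steps, where $I$ is logarithmic in $D/\ell$. Any upper bound on $\rho(\M)$ can be used in its place. For finite $\M$, the matrix $Q(c,r)$ solves a semidefinite programme. One may replace $P_y^\ell$ by the empirical law of $R$ runs, and the threshold $5/8$ by $9/16$. By Hoeffding's inequality, each of the $j$ resolutions used in the proof of Theorem~\ref{t:main} then adds at most $e^{-R/128}$ to the failure probability.
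\end{remark}

\section{Limits in high dimensions}\label{s:limits}
\subsection{Optimality}
The apparent dimension limits every filter. The square in the upper bound cannot be avoided either, although it is absent for flat sets.

\begin{theorem}[The optimal constant]\label{t:opt}
\leavevmode
\begin{enumerate}
\item Every compact $\M$ with at least two points satisfies $\rho(\M)/40\le\kappa(\M)\le C_0^2\rho(\M)^2$.
\item If $\M$ is a $k$-dimensional ball, then $\kappa(\M)\le k\le\rho(\M)$.
\item There are compact smooth manifolds $\M_m$, in spaces of growing dimension, and a constant $c>0$ such that $\rho(\M_m)\to\infty$ and $\kappa(\M_m)\ge c\,\rho(\M_m)^2/\log^3\rho(\M_m)$.
\end{enumerate}
\end{theorem}

The proof uses some elementary bounds on $\rho$. Let the \emph{doubling constant} $N(\M)$ be the least $N$ such that every set $\M\cap B(c,R)$ can be covered by $N$ balls of radius $R/4$.

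\begin{lemma}[Bounds on the apparent dimension]\label{l:rho}
\leavevmode
\begin{enumerate}
\item $\rho(\M\cup\M')\le\rho(\M)+\rho(\M')$.
\item If an orthogonal projection $\Pi$ of rank $k$ satisfies $|x-x'|^2\le\Lambda|\Pi(x-x')|^2$ for all $x,x'\in\M$, then $\rho(\M)\le\Lambda k+1$.
\item $\rho(\M)\le2N(\M)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X,c,r$ be as in \eqref{e:rho} for the set in question, and let $\sigma=\wn{X-c}$.

(i) Conditioning on $\{X\in\M\}$ gives $\sigma^2\ge\PP(X\in\M)\,r^2/\rho(\M)$, and likewise for $\M'$. The two probabilities add up to at least one.

(ii) Writing variances by means of an independent copy of $X$, we obtain
\[
r^2\le\E|X-\E X|^2+|\E X-c|^2\le\Lambda\,\E|\Pi(X-\E X)|^2+\sigma^2\le(\Lambda k+1)\sigma^2 .
\]

(iii) For $j\ge0$, cover $\M\cap B(c,2^{j+1}r)$ by $N(\M)$ balls of radius $2^{j-1}r$. Let $U_j$ consist of the unit vectors pointing from $c$ to those centres that differ from $c$. If $2^jr\le|X-c|\le2^{j+1}r$, some centre is within $|X-c|/2$ of $X$. The corresponding $u\in U_j$ satisfies $\ip{X-c}u^2\ge\frac34|X-c|^2$. Thus
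\[
\tfrac34r^2\le\E\sum_{j\ge0}4^{-j}\sum_{u\in U_j}\ip{X-c}u^2\le\tfrac43N(\M)\sigma^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}]
\textit{Step 1: Proof of (i).}
The upper bound follows from Corollary~\ref{c:prob}. For the lower bound, let $F$ satisfy \eqref{e:kappa}. Take $X,c,r$ as in \eqref{e:rho}, put $\sigma=\wn{X-c}$, and let $X'$ be an independent copy of $X$. Set
\[
Y=X+X'-\E X .
\]
The noise $X'-\E X$ is independent of $X$ and has weak norm at most $\sigma$. If $|X-X'|<r/2$, then $\ip{X'-c}u>r/2$ for $u=(X-c)/|X-c|$, and this has probability at most $4\sigma^2/r^2$. Otherwise $F(Y)$ is at distance at least $r/4$ from $X$ or from $X'$. Since $Y$ is symmetric in $X$ and $X'$,
\[
\frac12\Bigl(1-\frac{4\sigma^2}{r^2}\Bigr)\le\PP\bigl(|F(Y)-X|\ge r/4\bigr)\le\frac{16K\sigma^2}{r^2}.
\]
Hence $K\ge(\rho(\M)-4)/32$. Moving either of two points of $\M$ to their midpoint shows that also $K\ge1$. Together these bounds give $K\ge\rho(\M)/40$.

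\textit{Step 2: Proof of (ii).}
The metric projection onto the ball has error at most $|\Pi\xi|$, where $\Pi$ projects onto its $k$ directions, and $\E|\Pi\xi|^2\le k\wn\xi^2$. In \eqref{e:rho}, take $c$ to be the centre and $X$ uniform on the boundary sphere.

\textit{Step 3: The manifolds in (iii).}
Let $m\ge9$ and $k=2^m$. For $a=(a_1,\dots,a_m)\in(S^{k-1})^m$, write $T(a)=a_1\otimes\dots\otimes a_m$, which is a unit vector. Set
\[
\M_m=\bigl\{(a,wT(a)):a\in(S^{k-1})^m,\ w\in\{0,1\}\bigr\}\subset\rr^{mk}\times(\rr^k)^{\otimes m}.
\]
The inequality $1-\prod_it_i\le\sum_i(1-t_i)$ for $t_i\in[-1,1]$ gives $|T(a)-T(b)|\le|a-b|$. By Lemma~\ref{l:rho}(i) and (ii), $\rho(\M_m)\le3mk+2$. Since $\M_m$ contains a copy of $S^{k-1}$, also $\rho(\M_m)\ge k$. It remains to prove $\kappa(\M_m)\ge c'k^2/m$. We do this by confusing the two components with noise of weak norm $O(\sqrt m/k)$.

\textit{Step 4: Splitting $T(a)$.}
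Define $\lambda\in(0,1)$ by $1-\lambda^2=400/k$. Let $a$ be uniform on $\{\pm k^{-1/2}\}^{mk}$, and obtain $b$ by flipping each sign independently with probability $(1-\lambda)/2$. The pair $(a,b)$ is exchangeable. Given $a$, the vector $b-\lambda a$ is centred with covariance $(1-\lambda^2)/k$ times the identity. Write
\[
a_i=g_i+h_i,\qquad g_i=\frac{\lambda(b_i-\lambda a_i)}{1-\lambda^2},\qquad h_i=\frac{a_i-\lambda b_i}{1-\lambda^2}.
\]
Given $a$, we have $\wn{g_i}\le1/20$, and hence $\wn{h_i}\le21/20$ by the triangle inequality. Given $b$, the same bounds hold with $g_i$ and $h_i$ interchanged.

Expand $T(a)=\bigotimes_i(g_i+h_i)$ into $2^m$ terms. Let $G$ be the sum of the terms with more than $m/2$ factors $g_i$, and let $H$ be the sum of the others. Given $a$, or given $b$, the $m$ blocks are independent. Weak norms multiply under tensor products of independent vectors, because the second moment matrix is a Kronecker product. Consequently, both $\wn G$ given $a$ and $\wn H$ given $b$ are at most
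\[
2^m\Bigl(\frac1{20}\cdot\frac{21}{20}\Bigr)^{m/2}\le2^{-m}=\frac1k .
\]

\textit{Step 5: Conclusion.}
Put $X=(a,T(a))$, $X'=(b,0)$ and $Y=(b,H)$, so that
\[
Y-X=(b-a,-G),\qquad Y-X'=(0,H).
\]
Given $a$, we have $\wn{b-a}^2\le(1-\lambda)^2m+(1-\lambda^2)/k\le(400^2m+400)/k^2$. Thus $Y-X$ given $X$, and $Y-X'$ given $X'$, have squared weak norm at most $Cm/k^2$ with an absolute constant $C$. Since $|X-X'|\ge1$, any filter satisfying \eqref{e:kappa} on $\M_m$ obeys
\[
1\le\PP\bigl(|F(Y)-X|\ge\tfrac12\bigr)+\PP\bigl(|F(Y)-X'|\ge\tfrac12\bigr)\le\frac{8KCm}{k^2}.\qedhere
\]
\end{proof}

\begin{corollary}[Characterisation of dimension-free filtering]\label{c:doubling}
Every compact $\M\ne\emptyset$ satisfies
\[
\frac{\log N(\M)-2}{128}\le\kappa(\M)\le4C_0^2N(\M)^2 .
\]
Hence, for any family of compact sets in spaces of arbitrary dimension, the quantities $\kappa$, $\rho$ and $N$ are either all bounded or all unbounded.
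\end{corollary}
\begin{proof}
Only the first inequality remains to be shown. Some set $\M\cap B(c,R)$ contains $N=N(\M)$ points at mutual distances greater than $R/4$. Let $X$ be uniform on them, let $F$ satisfy \eqref{e:kappa} with $K>0$, and add independent $N(0,\sigma^2I_d)$ noise with $\sigma^2=R^2/(128K)$. With probability at least $1/2$ the error is less than $R/8$, in which case $F(Y)$ identifies $X$. The mutual information of $X$ and $Y$ is at most $R^2/(2\sigma^2)=64K$. Fano's inequality gives $\frac12\log N\le64K+\log2$.
\end{proof}

\subsection{When the projection recovers the signal}
Fix $k\in\mathbb N$, $\beta\ge1$ and an integer $L\ge2k$,and let $\underline\beta=\lceil\beta\rceil-1$. We write $\|f\|_{C^\beta}\le L$ if the partial derivatives of $f$ of order at most $\underline\beta$ are bounded by $L$ and those of order $\underline\beta$ are $(\beta-\underline\beta)$-H\"older with constant $L$. Values are always measured in the Euclidean norm. A \emph{patch} is the image of a map $f\colon[0,1]^{k'}\to\rr^d$, $1\le k'\le k$, with
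\[
\|f\|_{C^\beta}\le L\qquad\text{and}\qquad|f(z)-f(z')|\ge|z-z'|/L .
\]
Let $\mathscr S_d$ be the class of non-empty compact subsets of unions of at most $L$ patches. It includes stratified sets with boundaries, crossings and tangencies. From now on, $C$ and $c$ denote positive constants depending only on $(k,\beta,L)$.

By Lemma~\ref{l:patch}, $N(\M)\le C$ on $\mathscr S_d$. Our filter therefore satisfies \eqref{e:kappa} with $K=C$, for all $k$ and $\beta$. We compare it with the projection, and with the endpoint $\widetilde X$ of the backward diffusion of \cite{CKST}. Given $Y=y$, the law of $\widetilde X$ is proportional to $G(|x-y|)\,\alpha(dx)$, where $G$ is the Green kernel of killed Brownian motion \cite[Section~2]{CKST}. We need only that $r^{d-2}G(r)$ is positive and decreasing in $r$, whatever the killing rate \cite[proof of Lemma~3.4]{CKST}.

\begin{theorem}[A threshold for projection-based filtering]\label{t:proj}
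\leavevmode
\begin{enumerate}
\item If $k<2\beta$, then for all $d$ and $\M\in\mathscr S_d$, every Borel version of $\pi_\M$ satisfies \eqref{e:kappa} with $K=C$.
\item Let $k>2\beta$. Along a sequence $d\to\infty$ there are patches $\M$, and laws $\alpha$ with support $\M$, with the following property. Let the coordinates of $\xi$ be i.i.d.\ with a fixed centred law of finite variance, such that $\PP(\xi_1>u)\sim\gamma u^{-p}$ as $u\to\infty$ for some $\gamma>0$ and $2<p<k/\beta$. Then, uniformly in $x\in\M$ and with $Y=x+\xi$, both
\[
\PP\bigl(|\pi_\M(Y)-x|>\tfrac14\bigr)\qquad\text{and}\qquad\PP\bigl(|\widetilde X-x|>\tfrac14\bigr)
\]
are at least $1-2^{-k}-o(1)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (ii) applies to Student noise with $p$ degrees of freedom, multiplied by an arbitrarily small constant. It is consistent with the theorems of \cite{CKST}: the sampler does find an almost nearest point, but that point is far from the signal. The conclusion is unchanged if $\M$ and $\xi$ are rotated together, so the noise need not show up as outlying coordinates.
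\end{remark}

The following patches are used here and in Section~\ref{s:learn}. Let $\psi\colon\rr^k\to[0,\psi_0]$ be smooth, compactly supported in $(0,1)^k$ and equal to $\psi_0$ on $[1/3,2/3]^k$. Divide $[0,1]^k$ into $\nu^k$ cells $z_i+[0,1/\nu]^k$. For unit vectors $v_i\in\rr^{d-k}$, set
\begin{equation}\label{e:bumps}
f(z)=\Bigl(z,\ \nu^{-\beta}\sum_i\psi\bigl(\nu(z-z_i)\bigr)v_i\Bigr).
\end{equation}
The summands have disjoint supports. If $\psi$ is scaled so that $\psi_0\le1$ is small enough in terms of $(k,\beta)$, then $f$ defines a patch for all $\nu$, $d$ and $(v_i)$.

\begin{proof}[Proof of Theorem~\ref{t:proj}]
\textit{Step 1: Proof of (i).}
A nearest point $x'$ to $x+\xi$ satisfies $\ip\xi{x'-x}\ge|x'-x|^2/2$. If $R/2\le|x'-x|\le R$, the right-hand side is at least $R^2/8$. By Lemma~\ref{l:patch}(iii) and Markov's inequality, this has probability at most $C\wn\xi^2/R^2$. Sum over $R=2^jt$, $j\ge1$.

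\textit{Step 2: The projection in (ii).}
Take $d=k+\nu^k$ and let the $v_i$ in \eqref{e:bumps} be the standard basis vectors. Let $\alpha$ be the image of Lebesgue measure under $f$. For $x=f(z^0)$, put $U=\{z\in[0,1]^k:|z-z^0|\le1/4\}$. Points of $\M\setminus f(U)$ are at distance greater than $1/4$ from $x$. Up to a term not depending on $z$, the function $-\frac12|Y-f(z)|^2$ equals
\[
S(z)=\ip\xi{f(z)}-\tfrac12|f(z)-x|^2=\nu^{-\beta}\psi\bigl(\nu(z-z_i)\bigr)\xi_{k+i}+O\bigl(1+|(\xi_1,\dots,\xi_k)|\bigr)
\]
for $z$ in cell $i$.

For large $\nu$, cover $U$ by exactly $(\lfloor\nu/2\rfloor+2)^k$ cells. Let $A$ be the maximum of $\xi_{k+i}\vee0$ over these cells, and $A'$ the maximum of $\xi_{k+i}$ over the others. Let $U'$ be the middle cube, of volume $(3\nu)^{-k}$, of a cell where $A'$ is attained. Then
\[
\Delta\coloneqq\inf_{U'}S-\sup_US\ge\psi_0\nu^{-\beta}(A'-A)-C\bigl(1+|(\xi_1,\dots,\xi_k)|\bigr).
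\]
The law of the right-hand side does not depend on $x$. By the tail assumption, $\nu^{-k/p}(A,A')$ converges in law to a pair of independent variables with distribution functions $\exp(-\gamma2^{-k}u^{-p})$ and $\exp(-\gamma(1-2^{-k})u^{-p})$. The second exceeds the first with probability $1-2^{-k}$. For fixed $0<\eta<k/p-\beta$, it follows that
\[
\PP(\Delta\ge\nu^\eta)\ge1-2^{-k}-o(1).
\]
On this event no nearest point to $Y$ lies in $f(U)$.

\textit{Step 3: The sampler in (ii).}
Let $r=\dist(Y,f(U))\le|\xi|$. On $U'$ we have $|Y-f(z)|^2\le r^2-2\Delta$. On $\{\Delta\ge\nu^\eta\}$, the monotonicity of $r^{d-2}G(r)$ therefore gives
\[
\PP\bigl(\widetilde X\in f(U)\,\big|\,Y\bigr)\le(3\nu)^k\Bigl(1-\frac{2\Delta}{r^2}\Bigr)^{(d-2)/2}
\le(3\nu)^k\exp\Bigl(-\frac{(d-2)\nu^\eta}{|\xi|^2}\Bigr).
\]
Since $|\xi|^2/d\to\E\xi_1^2$ in probability, the right-hand side tends to zero in probability.
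\end{proof}

\subsection{Application to image processing}
The filter needs no smoothness, which is useful for images with edges. Consider black images of $d=2w\times2w$ pixels containing a white $w\times w$ square at position $\theta\in\{0,\dots,w\}^2$. Write them as $x_\theta\in\{0,1\}^d$. Counting the pixels in which two of them differ gives
\[
w|\theta-\theta'|_1\le|x_\theta-x_{\theta'}|^2\le2w|\theta-\theta'|_1 .
\]
The positions of the images in a ball of radius $R$ lie in a square of side $4R^2/w$. Cut it into $256^2$ equal squares. The images belonging to one of these are within $R/4$ of each other, so $N(\M)\le256^2$ at every resolution. Distinct images are at least $\sqrt w$ apart, and Corollary~\ref{c:prob} yields
\[
\PP\bigl(F(x_\theta+\xi)\ne x_\theta\bigr)\le C_1\frac{\wn\xi^2}{\sqrt d}
\]
with an absolute constant $C_1$. The square is thus located exactly, with probability tending to one, under any noise with $\wn\xi=o(d^{1/4})$.

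This order is optimal. Two adjacent images are at distance $\sqrt{2w}$. For $\sigma^2\le w/2$, let the noise move either of them to their midpoint with probability $2\sigma^2/w$, and vanish otherwise. It has weak norm $\sigma$, and every filter errs with probability at least $\sigma^2/w$ for one of the two images.

\section{Learning the filter from clean data}\label{s:learn}
We now suppose that $\alpha$ is known only through an i.i.d.\ sample $X_1,\dots,X_n$. The pair $(X,\xi)$ is independent of the sample, $X\sim\alpha$ and $Y=X+\xi$. The only condition on the noise is
\begin{equation}\label{e:noise}
\E\bigl(\xi\xi^\top\,\big|\,X\bigr)\le\sigma^2I_d\quad\text{almost surely,}
\end{equation}
where $\sigma$ is unknown.

In practice a gain would be chosen from a parametrised family, such as neural networks with quantised weights. Fix the parameters $x_0,D,\rho,\ell$ of Section~\ref{s:killed} and any finite family $\mathscr Q$ of gains. Say that $Q$ \emph{misses} $x$ if the process with gain $Q$ has $P_x^\ell(B(x,\ell))<3/4$. Let $e(Q)$ be the $\alpha$-measure of the missed points, and let $\widehat Q\in\mathscr Q$ minimise the fraction $\widehat e(Q)$ of missed sample points. Using the gain $\widehat Q$, let $\widehat F(y)$ be a point of $C_\ell(y)$, or $x_0$ if this set is empty.

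\begin{theorem}[Training without a noise model]\label{t:learn}
For every $\alpha$ and every noise satisfying \eqref{e:noise},
\[
\PP\bigl(|\widehat F(Y)-X|>2\ell\bigr)\le\min_{Q\in\mathscr Q}e(Q)+\sqrt{\frac{\log|\mathscr Q|}{2n}}+240000\,\frac{\rho^2\sigma^2}{\ell^2}.
\]
\end{theorem}
\begin{proof}
By Hoeffding's lemma, $\E\max_Q(e(Q)-\widehat e(Q))\le\sqrt{\log|\mathscr Q|/(2n)}$. Also $\E\,\widehat e(\widehat Q)\le\min_Qe(Q)$. Hence the first two terms bound the probability that $\widehat Q$ misses $X$. Now condition on the sample and on a point $X$ that is not missed. By \eqref{e:transfer} and Markov's inequality, $X\notin C_\ell(Y)$ has probability at most $16\sigma^2\tr\Gamma_{X,\ell}$. Finally, $\diam C_\ell(Y)\le2\ell$.
\end{proof}

The corresponding result \cite[Theorem~3.5]{CKST} assumes that the learned drift is accurate along paths started at the actual noisy observation. No such assumption is needed here, because $e(Q)$ involves clean inputs only. The size of a useful family $\mathscr Q$ may grow with $d$. On $\mathscr S_d$ this dependence can be removed.

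\begin{theorem}[Minimax rate]\label{t:rate}
\leavevmode
\begin{enumerate}
\item For $\delta\in(0,1)$ there is a filter $\widehat F$, built from the sample and $(k,\beta,L,\delta)$, such that
\[
\PP\Bigl(|\widehat F(Y)-X|>C\Bigl(\frac\sigma{\sqrt\delta}+(n\delta)^{-\beta/k}\Bigr)\Bigr)\le\delta
\]
for all $d$, all $\alpha$ with support in $\mathscr S_d$, all $\sigma$ and all noise satisfying \eqref{e:noise}.
\item Let $\sigma\le1$ and $\sigma^2(d-k)\ge n^{-2\beta/k}$. For every estimator $\widehat X$ based on $Y$ and the sample, there are a law $\alpha$ with support in $\mathscr S_d$ and noise satisfying \eqref{e:noise} such that
\[
\PP\bigl(|\widehat X-X|\ge c(\sigma+n^{-\beta/k})\bigr)\ge1/8 .
\]
\end{enumerate}
\end{theorem}

Some lower bound on $d$ is necessary in (ii), since $Y$ itself has error of order $\sigma\sqrt d$. For (i), we do not have to estimate $\M$. It is enough to find a set with bounded doubling constant that passes close to a new signal, and this set may have larger dimension than $\M$.

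\begin{proof}
\textit{Step 1: Construction.}
Let $h\in(0,1]$ and $m=L\binom{k+\underline\beta}k$. Scan the distinct sample points in lexicographic order, and call a point a \emph{centre} if its distance from all earlier centres exceeds $h$. By Lemma~\ref{l:patch}(i) and $\M\subset B(0,L)$, there are at most $Ch^{-k}$ centres.

For each centre $z$, consider the linearly independent tuples of at most $m$ vectors $X_i-z$ with $X_i\in B(z,h)$. Among the longest such tuples, select one of maximal volume, breaking ties lexicographically. Let $E_z$ be its span, and put
\[
\widehat\M=\bigcup_z\,(z+E_z)\cap B(z,h).
\]
By Lemmas~\ref{l:patch}(ii) and~\ref{l:vol}, every sample point is within $\varepsilon\coloneqq Ch^\beta$ of $\widehat\M$. Let $\widehat F$ be the filter of Section~\ref{s:killed} for the set $\widehat\M$.

\textit{Step 2: A new signal is close to $\widehat\M$.}
Apply the construction to the $n+1$ points $X_1,\dots,X_n,X$. Deleting a point that is neither a centre nor part of a selected tuple leaves the result unchanged. So at most $C_2h^{-k}$ of the $n+1$ possible deletions change it, where $C_2$ depends only on $(k,\beta,L)$. If deleting $X$ leaves it unchanged, then $\dist(X,\widehat\M)\le\varepsilon$. By exchangeability,
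\[
\PP\bigl(\dist(X,\widehat\M)>\varepsilon\bigr)\le\frac{C_2h^{-k}}{n+1}.
\]

\textit{Step 3: $\widehat\M$ has bounded doubling constant.}
Consider $\widehat\M\cap B(y,R)$. If $R\ge8h$, this set is within $R/8$ of $\M\cap B(y,2R)$. By Lemma~\ref{l:patch}(i), the latter is covered by $C$ balls of radius $R/8$. If $R<8h$, only centres in $B(y,9h)$ contribute. They are $h$-separated points of $\M$, so there are at most $C$ of them. Each contributes a subset of an $m$-dimensional ball of radius $R$, which is covered by $9^m$ balls of radius $R/4$. Thus $\rho(\widehat\M)\le2N(\widehat\M)\le C$.

\textit{Step 4: Proof of (i).}
Choose $h=(2C_2/(n\delta))^{1/k}$. If this exceeds one, the constant filter $0$ satisfies the claim because $|X|\le L$. Otherwise, with probability at least $1-\delta/2$, there is $x\in\widehat\M$ with $|X-x|\le\varepsilon$. Condition on the sample and on $X$. Let $\Gamma$ be the matrix of Theorem~\ref{t:main} for $\widehat\M$, $x$ and $t=\varepsilon+\sigma\sqrt{2/\delta}$. By \eqref{e:noise} and Markov's inequality, with conditional probability at least $1-\delta/2$,
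\[
|\Gamma^{1/2}(Y-x)|\le|\Gamma^{1/2}\xi|+\varepsilon\le t .
\]
In this case $|\widehat F(Y)-X|\le C_0\rho(\widehat\M)t+\varepsilon$, as required.

\textit{Step 5: Proof of (ii).}
It suffices to treat the two terms separately. Let $\alpha$ be uniform on two points at distance $\sigma$ in a unit segment from the origin, and let $Y$ be their midpoint. Then the error is at least $\sigma/2$ with probability at least $1/2$.

For the second term, use \eqref{e:bumps} with $\nu=\lceil(2n)^{1/k}\rceil$, and draw the $v_i$ independently and uniformly from the unit sphere of $\rr^{d-k}$. Let $\alpha$ be uniform on the images of the midpoints of the cells. Take $\xi=(0,\psi_0\nu^{-\beta}v')$, where $v'$ is another independent uniform unit vector. Condition \eqref{e:noise} holds because $\wn\xi^2\le\nu^{-2\beta}/(d-k)\le\sigma^2$.

With probability at least $1-n\nu^{-k}\ge1/2$, the cell $i$ of $X$ contains no sample point. Condition on such a choice of cells. Interchanging $v_i$ and $v'$ then preserves their joint law and changes neither the sample nor $Y$. It moves $X$ by $\psi_0\nu^{-\beta}|v_i-v'|$, and $|v_i-v'|\ge\sqrt2$ with probability at least $1/2$. Hence
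\[
\PP\bigl(|\widehat X-X|\ge\psi_0\nu^{-\beta}/\sqrt2\bigr)\ge\tfrac12\cdot\tfrac12\cdot\tfrac12 .
\]
This holds on average over $(v_i)$, and therefore for some fixed choice of these vectors.
\end{proof}

\appendix
\section{Technical tools}
\begin{lemma}\label{l:patch}
Let $\M\in\mathscr S_d$, $y\in\rr^d$, $R>0$ and $A=(\M\cap B(y,R))-y$.
\begin{enumerate}
\item For $0<\eta\le1$, the set $A$ is covered by $C\eta^{-k}$ balls of radius $\eta R$.
\item $A$ is within $CR^\beta$ of a linear subspace of dimension at most $L\binom{k+\underline\beta}k$.
\item If $k<2\beta$, then $\E\sup_{a\in A}\ip\xi a^2\le CR^2\wn\xi^2$ for every random vector $\xi$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $f$ parametrise a patch that meets $B(y,R)$. The preimage of this ball has diameter at most $2LR$, so it lies in a subcube $z_0+\lambda[0,1]^{k'}$ of the domain, with $\lambda=1\wedge2LR$. Put $g(z)=f(z_0+\lambda z)-y$. Since $\beta\ge1$, we have $\|g\|_{C^\beta}\le CR$, and the derivatives of $g$ of order $\underline\beta$ have H\"older constant at most $CR^\beta$. The images of at most $L$ such maps cover $A$.

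Claim (i) follows because each $g$ is $CR$-Lipschitz. For (ii), take the span of the Taylor coefficients at $0$, of order at most $\underline\beta$, of all these maps.

For (iii), choose $s$ with $\underline\beta\vee(k/2)<s<\beta$. The squared Sobolev--Slobodeckij norm on $[0,1]^{k'}$ is
\[
\|g\|_{H^s}^2=\sum_{|j|\le\underline\beta}\int|\partial^jg|^2+\sum_{|j|=\underline\beta}\iint\frac{|\partial^jg(z)-\partial^jg(z')|^2}{|z-z'|^{k'+2(s-\underline\beta)}}\,dz\,dz',
\]
which is at most $CR^2$ because $s<\beta$. Apply the Sobolev embedding to the scalar function $\ip\xi g$, and use $\E\ip\xi v^2\le\wn\xi^2|v|^2$ under the integrals. This gives
\[
\E\sup_z\ip\xi{g(z)}^2\le C\,\E\|\ip\xi g\|_{H^s}^2\le C\wn\xi^2\|g\|_{H^s}^2.\qedhere
\]
\end{proof}

The last lemma is a standard property of maximal volumes, cf.\ \cite{GT}. The volume of a tuple is that of the parallelepiped it spans.

\begin{lemma}\label{l:vol}
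Let the finite set $A\subset\rr^d$ be within $\varepsilon$ of a linear subspace $E$ of dimension at most $m$. Among the linearly independent tuples in $A$ of length at most $m$, take the longest ones, and among these one of maximal volume. Then $A$ is within $(m+1)\varepsilon$ of its span.
\end{lemma}
\begin{proof}
If the tuple has length less than $m$, its span contains $A$. Otherwise call it $v_1,\dots,v_m$, and let $v_0\in A$. The projections of $v_0,\dots,v_m$ onto $E$ are linearly dependent. So there are coefficients with $\max_i|a_i|=|a_j|=1$ for some $j$ and $|\sum_ia_iv_i|\le(m+1)\varepsilon$. Thus $v_j$ is within $(m+1)\varepsilon$ of the span of the other $m$ vectors, whose volume is at most $\vol(v_1,\dots,v_m)$. It follows that
\[
\dist\bigl(v_0,\operatorname{span}(v_1,\dots,v_m)\bigr)=\frac{\vol(v_0,\dots,v_m)}{\vol(v_1,\dots,v_m)}\le(m+1)\varepsilon.\qedhere
\]
\end{proof}

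\end{document}
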